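# Optimal classification with continuous multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic learning curve of a soft committee machine trained on binary labels with a differentiable cost function. The width $K$ may grow at any rate up to that of the input dimension $N$, and the overlaps between the student's hidden units are unrestricted. With $\alpha NK$ examples, every near-minimizer of a suitably scaled convex margin cost has classification error $\sim c/\alpha$, where $c$ is given by a scalar variational problem. The choice of cost brings $c$ arbitrarily close to $0.4417\ldots$, and we prove that no learning rule achieves a smaller constant.

&nbsp;

Networks with smooth activation functions are trained by gradient methods. When they serve as classifiers, the error count must therefore give way to a differentiable cost. Ahr, Biehl and Urbanczik [1] asked how much a multilayer network loses by this substitution. For a wide soft committee machine with $\alpha$ examples per weight and the quadratic cost, their replica calculation gives a classification error of order $\alpha^{-1/2}$. Results on hard committee machines [2] led them to expect order $1/\alpha$ from the error count. They left open whether better cost functions, like those used online in [3], could close the gap in batch learning. We show that nothing need be lost, in the exponent or in the prefactor.

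For the perceptron the answer is classical. The Bayes error is $0.442/\alpha$ [4], and a suitable cost function attains it [5, 6]; rigorous treatments are in [7, 8]. For networks with a trained hidden layer, the rigorous exact results known to us concern fixed width [9, 10] or quadratic activations [11]. The general theory for $K\propto N$ [12] rests on the replica method. In [1] and [13] the network is replaced by a Gaussian process. This cannot be right for all students, since $\sqrt K$ parallel units already contribute a non-Gaussian term of order one. Much of our proof consists in showing that such students gain nothing at leading order.

We use the network of [1]. Its unit weight vectors $w_i\in\mathbb R^N$ are the rows of a matrix $W$, and its output is
$$\sigma_W(x)=\frac1{\sqrt K}\sum_{i=1}^K g(w_i\cdot x),\qquad g(u)=\operatorname{erf}(u/\sqrt2). \tag{1}$$
Inputs are standard Gaussian. The labels are $y=\operatorname{sign}\tau(x)$, where $\tau=\sigma_B$ is a teacher of the same form. The *classification error* is $\epsilon_c(W)=\mathbb P(y\sigma_W\le0)$. There are $n=NK$ weights and $P=\lfloor\alpha n\rfloor$ examples.

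We let $K\to\infty$, with any $N=N(K)$, and assume
$$\|B\|\le R,\qquad \max_{i\ne j}|b_i\cdot b_j|\to0,\qquad \mathbb E\tau^2\to v^2 . \tag{2}$$
Here $\|\cdot\|$ is the operator norm; for functions it will be the $L^2$ norm. Note that $K\le R^2N$. Condition (2) covers the orthonormal teachers of [1]. With high probability it also covers independent uniform $b_i$ when $K/N$ is bounded. In both cases $v^2=1/3$.

Call $\ell:\mathbb R\to(0,\infty)$ *admissible* if it is differentiable, strictly convex, decreasing, Lipschitz and integrable on $(0,\infty)$. The logistic cost $\ln(1+e^{-u})$ is an example. Training minimizes the nonconvex energy
$$H(W)=\sum_{\mu=1}^P\ell\big(\beta y_\mu\sigma_W(x_\mu)\big),\qquad \beta=\frac{\alpha}{\sqrt{2\pi}\,v}. \tag{3}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\Lambda$ be the measure $2\,dT\,\varphi(z)dz$ on $(0,\infty)\times\mathbb R$, and put
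$$F(s)=\min\Big\{\int\ell(T+sz+\zeta)\,d\Lambda\ :\ \int\zeta^2d\Lambda\le s^2\Big\}. \tag{4}$$
We show below that $F$ has a unique minimizer $s_\ell>0$. Define
$$F_*=F(s_\ell),\qquad c_\ell=\sqrt{2/\pi}\;s_\ell,\qquad J=\int\frac{\varphi^2}{\Phi},\qquad c_*=\frac1{\sqrt{2\pi}\,J}=0.4417\ldots$$

**Theorem 1.** *Let $\ell$ be admissible and $\varepsilon>0$. There are $\alpha_0$ and $\varepsilon'>0$ such that for each $\alpha\ge\alpha_0$, with probability tending to one as $K\to\infty$, every student with $H(W)\le\min H+\varepsilon' n$ satisfies*
$$|\alpha\,\epsilon_c(W)-c_\ell|\le\varepsilon .$$
*Moreover, $c_\ell$ comes arbitrarily close to $c_*$ for suitable admissible $\ell$.*

**Theorem 2.** *Let the $b_i$ be independent and uniform on the sphere, with $K/N$ bounded. Every learning rule, whether or not its output is a network, satisfies*
$$\limsup_{\alpha\to\infty}\ \limsup_{K\to\infty}\ \alpha\,\mathbb E\epsilon_c\ \ge\ c_* .$$

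Throughout, $o_K(1)$ vanishes as $K\to\infty$ at fixed $\alpha$, while $o(1)$ vanishes when $K\to\infty$ is followed by $\alpha\to\infty$. "Whp" means with probability $1-o_K(1)$. Constants $C,c$ do not depend on $\alpha,K,N$ unless stated.

We begin with the scalar problem. By weak compactness, the minimum in (4) is attained at some $\zeta\ge0$, so $F>0$. The function $F$ is continuous and convex. It is strictly convex because $\ell$ is and $z\notin L^2(\Lambda)$.

We have $T+sz\le-s$ on a set of measure $cs$, while $\zeta>s$ on a set of measure at most one. Hence $F(s)\to\infty$ as $s\to\infty$. The choice $\zeta=s\mathbf 1_{T\le1/2}$ gives $F(s)<F(0)$ for small $s$. So $s_\ell$ exists, is unique and is positive.

With the envelope $\ell_\chi(u)=\min_t[\ell(t)+(t-u)^2/2\chi]$, Lagrange duality gives
$$F(s)=\sup_{\chi>0}\Big[\int\ell_\chi(T+sz)\,d\Lambda-\frac{s^2}{2\chi}\Big], \tag{5}$$
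and the supremum is attained for $s>0$.

Let $\psi=-\chi\ell_\chi'$. We claim that $s=s_\ell$ whenever, for some $\chi$,
$$2\int\psi(sz)\varphi(z)dz=1,\qquad 2\int\Phi(u/s)\psi(u)^2du=s^2 . \tag{6}$$
For $\psi=\psi(T+sz)$ these equations say $\int z\psi\,d\Lambda=-s$ and $\int\psi^2d\Lambda=s^2$. Also $\ell'(T+sz+\psi)=-\psi/\chi$. By convexity and Cauchy–Schwarz, the value of any feasible pair $(s',\zeta')$ exceeds that of $(s,\psi)$ by at least
$$-\chi^{-1}\int\psi\,[(s'-s)z+\zeta'-\psi]\,d\Lambda\ \ge\ 0 .$$

This proves the last assertion of Theorem 1, by a regularized form of the construction in [5, 6]. The function $\Psi=\varphi/\Phi$ satisfies $-1+cA^{-2}\le\Psi'<0$ on $[-A,\infty)$ for large $A$. Let $\Psi_A=\Psi$ there, and let
$$\Psi_A(u)=\Psi(-A)-\Psi'(-A)(1-e^{u+A})\qquad(u<-A).$$
Put
$$\lambda=\frac{\int\varphi\Psi_A}{\int\Phi\Psi_A^2}=1+O(e^{-A^2/3}),\qquad s=\frac1{2\lambda\int\varphi\Psi_A},\qquad \psi(u)=s\lambda\Psi_A(u/s).$$
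Then (6) holds, $\psi$ is bounded, and $-1<\psi'<0$. So $\ell'(u+\psi(u))=-\psi(u)$ and $\ell(\infty)=0$ define an admissible cost with $s_\ell=s$. As $A\to\infty$ we have $s\to1/2J$, and therefore $c_\ell\to c_*$.

We use two published tools repeatedly. The first is Chatterjee's inequality [14]. The total variation distance from $f(x)$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}\big/\operatorname{Var}f. \tag{7}$$

The second is Gordon's comparison and its convex converse [15]. Let $\mathcal C:\mathbb R^P\to\mathbb R$ be Lipschitz, and let $Z_1,\dots,Z_P$ be independent isonormal processes. Let $(o,a)$ range over a compact set, with $o\in\mathbb R^P$ and $a$ in a $d$-dimensional space. For standard Gaussian $z\in\mathbb R^P$ and $h\in\mathbb R^d$, put
$$\mathcal X=\min_{o,a}\mathcal C\big(o+(Z_\mu(a))_\mu\big),\qquad \mathcal Y=\min_{o,a}\ \min_{|\zeta|\le\|a\||h|}\mathcal C(o+\|a\|z+\zeta). \tag{8}$$
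Then $\mathbb P(\mathcal X<t)\le2\mathbb P(\mathcal Y\le t)$. If $o$ is fixed, $a$ ranges over a centred ball and $\mathcal C$ is convex, then also $\mathbb P(\mathcal X>t)\le2\mathbb P(\mathcal Y\ge t)$. This form follows from [15] on writing $\mathcal C(u)=\min_{u'}\max_{|\xi|\le\operatorname{Lip}\mathcal C}[\mathcal C(u')+\xi\cdot(u-u')]$.

Our first lemma controls all students, however correlated their units are. Extend (1) to rows of length at most $1.2$ by replacing $g(w_i\cdot x)$ with $g(w_i\cdot x/r_i)$, where $r_i=\sqrt{2-|w_i|^2}$. Write $D^*X=x\cdot X-\operatorname{div}X$. Since $g''(u)=-ug'(u)$, for a matrix $E$ with rows $e_i$,
$$\frac d{dt}\sigma_{W+tE}\Big|_{t=0}=D^*X^E_W,\qquad X_W^E=\frac1{\sqrt K}\sum_i\frac{g'(w_i\cdot x/r_i)}{r_i}\,e_i . \tag{9}$$
Put $\mathcal LE=D^*X_B^E$.

**Lemma 1.** *Let $\alpha\ge1$ and $0<\epsilon\le1$.*

*(a) We have $\mathbb E\exp(|\sigma_W-\sigma_{W'}|/C\|W-W'\|)\le3$ and $\|\mathcal LE\|\le C\|E\|$.*

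*(b) Any set of matrices of Frobenius norm $O(\sqrt K)$ has an $\epsilon$-net in operator norm with $(C/\epsilon)^n$ points. If all its members have rank at most $r$, the logarithm of the size can be taken to be $CNr\ln(CK/r\epsilon)+o_K(n)$.*

*(c) Whp, $P^{-1}\sum_\mu|\sigma_W-\sigma_{W'}|(x_\mu)\le C\epsilon\ln(e/\epsilon)$ whenever $\|W-W'\|\le\epsilon$.*

*(d) Suppose $\|E\|\le\epsilon$, and each $i$ has $e_i=0$ or $|w_i-b_i|\le\epsilon$. Then $\|\sigma_{W+E}-\sigma_W-\mathcal LE\|_{L^q}\le C_q\epsilon^2$ for every $q\ge2$.*

*Proof.* (a) Suppose $|X|\le1$ and $\|\nabla X\|_F\le1$ everywhere. For $|t|\le1/2$ the map $x\mapsto x+tX$ is a diffeomorphism, so
$$1=\mathbb E\big[\det(I+t\nabla X)\,e^{-tx\cdot X-t^2|X|^2/2}\big]\ge e^{-3t^2/2}\,\mathbb Ee^{-tD^*X}.$$
In (9), $|X|\le C\|E\|$ and $\|\nabla X\|_F\le CK^{-1/2}\|E\|\|W\|_F\le C\|E\|$. Integrate along the segment from $W$ to $W'$ and use Jensen's inequality.

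(b) A uniform point in the Frobenius ball of radius $\sqrt K$ has operator norm at most $C$ with probability at least $1/2$. Comparing volumes gives the first bound. For the second, split a matrix according to singular values in $[0,1]$ and in $(2^{j-1},2^j]$, $j\ge1$. The ranks satisfy $\sum r_j\le r$ and $r_j\le CK4^{-j}$. Approximating block $j$ within $\epsilon2^{-j}$ takes $(C4^j/\epsilon)^{r_j(N+K)}$ points. Sum the logarithms.

(c) Chain along nets of scale $2^{-j}$. By (a), (b) and Chernoff's bound, all links at level $j$ have $\sum_\mu|\cdot|\le C2^{-j}(P+jn)$, except with probability $e^{-jn}$.

(d) The remainder is $\int_0^1D^*(X^E_{W+tE}-X^E_B)\,dt$. The length of this field and the Frobenius norm of its gradient both have $L^q$ norm at most $C_q\|E\|\epsilon$. Apply Meyer's inequality [16], $\|D^*X\|_{L^q}\le C_q(\|X\|_{L^q}+\|\nabla X\|_{L^q})$. ∎

For $\|W\|,\|E\|\le C$, the functions $\sigma_W$ and $\mathcal LE$ have gradients of size $O(1)$ and Hessians of size $O(\sqrt{\ln K/K})$ in $L^4$. By (7), any fixed number of them is asymptotically jointly Gaussian, uniformly in these matrices. We exploit this through a Lindeberg argument of the kind used in [17]. Distances between laws are Lévy–Prokhorov distances.

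**Lemma 2.** *Given $\alpha,A,C,\epsilon$, there are $k$ and $\epsilon_1>0$ with the following property. Let $q,\tilde q$ be random $[0,A]$-valued functions on a set of at most $e^{Cn}$ points, whose $k$-dimensional marginals are within $\epsilon_1$. Then, for independent copies,*
$$\Big|\mathbb E\min\sum_{\mu\le P}q_\mu-\mathbb E\min\sum_{\mu\le P}\tilde q_\mu\Big|\le\epsilon n .$$

*Proof.* The free energy at inverse temperature $b$ is within $Cn/b$ of the minimum. Exchanging one summand changes its mean by $b^{-1}\mathbb E[\ln\langle e^{-bq}\rangle-\ln\langle e^{-b\tilde q}\rangle]$, where the Gibbs average is independent of that summand. Approximate $\ln$ on $[e^{-bA},1]$ by a polynomial of degree $k$. The expectation of this polynomial involves only $k$-dimensional marginals. ∎

We can now exhibit a student of low energy. Let $h_p$ be the orthonormal Hermite polynomials and $a_p$ the coefficients of $g$. Write $\rho_{ij}=b_i\cdot b_j$. Bounding row sums with (2) gives
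$$\|(\rho_{ij}^q)_{ij}-I\|\to0\qquad(q\ge3). \tag{10}$$

**Lemma 3.** *Whp, $\min H\le n(F_*+o(1))$.*

*Proof.* First replace each evaluation $f(x_\mu)$ by $Z_\mu(f)$, where the $Z_\mu$ are independent isonormal processes on $L^2$. Then $T_\mu=\beta|Z_\mu(\tau)|$ has limiting density $(2/\alpha)e^{-\pi T^2/\alpha^2}$. On $\tau^\perp$, the process $y_\mu Z_\mu$ is isonormal and independent of $T_\mu$.

If $e_i\perp b_i$ for all $i$, the fifth Hermite component and (10) give
$$K\|\mathcal LE\|^2\ge a_5^2\sum_{i,j}\big[5\rho_{ij}^4\,e_i\cdot e_j+20\rho_{ij}^3(e_i\cdot b_j)(e_j\cdot b_i)\big]\ge c\|E\|_F^2 .$$
So those $\mathcal LE$ that are also orthogonal to $\tau$ form a space of dimension $(1-o_K(1))n$.

Let $\eta=\alpha^{-1/2}$. Minimize $\sum_\mu\ell(T_\mu-\eta+y_\mu Z_\mu(a))$ over the ball $\|a\|\le s_\ell$ of this space. In (8), take $\zeta_\mu=\zeta(T_\mu,z_\mu)$, with $\zeta$ optimal in (4). This choice is feasible whp, because $e^{-\pi T^2/\alpha^2}<1$. Thus the minimum is at most $n(F_*+o(1))$ whp.

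The minimizer of least norm has a rotation invariant law. Writing it as $\beta\mathcal LE$, we see that $E$ is a scalar multiple of a Gaussian matrix with covariance at most $I$, and $\|E\|\le C/\alpha$ whp. Put $w_i=\sqrt{1-|e_i|^2}\,b_i+e_i$.

By Lemma 1(a,d), the remainder $\varrho=\sigma_W-\tau-\mathcal LE$ has norm at most $C\alpha^{-2}$. By Lemma 1(a,b) and Dudley's bound, the set of all such remainders has Gaussian width at most $C\alpha^{-2}\sqrt{n\ln\alpha}$. Chevet's inequality [18] and Gaussian concentration give, whp and simultaneously for all of them,
$$\sum_\mu\beta^2Z_\mu(\varrho)^2\le Cn/\alpha .$$
Since $\ell(u+t)\le\ell(u-\eta)+Ct^2/\eta$, the Gaussian model has a student with $\|W-B\|\le C/\alpha$ and energy at most $n(F_*+o(1))$.

To return to the network, fix $\alpha$ and pass to a fine net of these students. This is allowed because Lemma 1(c) holds in the Gaussian model with the same proof. Cut the cost at a level $A$, and apply Lemma 2 and the bounded differences inequality.

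These $\sigma_W$ are centred and $C$-Lipschitz in $x$. Hence, for every $t$,
$$\mathbb E\exp\big[t\,(\ell(\beta y\sigma_W)-A)_+\big]\to1\qquad(A\to\infty),$$
uniformly. A union bound over the net shows that the part cut off is an arbitrarily small multiple of $n$. ∎

Call a student *plausible* if
$$\mathbb E\min\{\ell(\beta y\sigma_W),1\}\le\alpha^{-1}\ln^2\alpha .$$
For large $\alpha$, whp every student with $H(W)\le(F_*+1)n$ is plausible. To see this, move to an $\alpha^{-3}$-net by Lemma 1(c). A net point for which the expectation equals $q$ has $H\le Cn$ with probability at most $e^{Cn-qP/2}$. There are $e^{Cn\ln\alpha}$ net points, so $q\le C\ln\alpha/\alpha$. Lemma 1(a) transfers this bound back to $W$.

The next lemma shows that plausible students are specialized. From now on $T=\beta\tau(x)$ and $\Xi=\beta(\sigma_W-\tau)(x)$.

**Lemma 4.** *Suppose that $W$ has unit rows and $\mathbb P(\beta y\sigma_W\le1)\le\alpha^{-1}\ln^3\alpha$.*

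*(a) For $0<\delta<1/2$ there is $\kappa>0$ such that the following holds for large $\alpha$ and then large $K$. After a permutation of the rows, all but $\alpha^{-\kappa}K$ of them satisfy $|w_i-b_i|\le\alpha^{-1+\delta}$.*

*(b) Let $\alpha\to\infty$, with $K$ growing sufficiently fast, and let $1\le S\le\sqrt\alpha$. Every vague limit point of $(\alpha/S)\operatorname{Law}(T/S,\Xi/S)$ on $\mathbb R\times[-\infty,\infty]$ is the product of Lebesgue measure and a probability measure.*

*Proof.* Write $\lesssim$ for inequality up to a power of $\ln\alpha$. The exponent $\kappa$ may decrease from line to line.

Let $V$ be spanned by the right singular vectors of $W$ with singular value above $K^{1/10}$. Then $\dim V\le K^{4/5}$. Condition on the projection $x_V$, and let $\sigma^\circ,\tau^\circ$ be the conditionally centred outputs.

Write $w_i\cdot x=m_i+d_i\,u_i\cdot x$, where $m_i=w_i\cdot x_V$, $d_i\ge0$, and $u_i\in V^\perp$ is a unit vector. The $p$-th Hermite component of $\sigma^\circ$ corresponds isometrically to the tensor $K^{-1/2}\sum_i\gamma_{ip}u_i^{\otimes p}$, where
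$$\gamma_{ip}=\frac{2(-1)^{p-1}}{\sqrt p}\,\theta_i^p\,h_{p-1}(t_i)\varphi(t_i),\qquad \theta_i=\frac{d_i}{\sqrt{1+d_i^2}},\quad t_i=\frac{m_i}{\sqrt{1+d_i^2}} . \tag{11}$$
Setting $m_i=0$ and $d_i=1$ gives $a_p$.

The projections of the $b_j$ on $V$ have total squared length $o_K(K)$. So for each $p\ge2$, the tensor of $\tau^\circ$ differs from $K^{-1/2}a_p\sum_jb_j^{\otimes p}$ by $o_K(1)$ in probability. Indeed, one can replace factors one at a time, using $\|\sum_jv_j\otimes b_j\|^2\le R^2\sum_j\|v_j\|^2$. In particular, $c\le\|\tau^\circ\|\le C$ whp.

Call $x_V$ *typical* if three conditions hold:

- these approximations hold for $2\le p\le\ln\alpha$;
- $|\mathbb E[\tau\mid x_V]|\le(\ln\ln\alpha)^{1/4}$;
- $\mathbb P(\beta y\sigma_W\le1\mid x_V)\le\alpha^{-1}\ln^4\alpha$.

This has probability $1-o(1)$. Fix a typical $x_V$.

By (7), $\tau$ is conditionally asymptotically Gaussian, so both labels have probability $\gtrsim1$. Hence $\sigma_W>1/\beta$ and $\sigma_W<-1/\beta$ both have probability $\gtrsim1$, and $\|\sigma^\circ\|\gtrsim1/\alpha$. The gradient and Hessian of $\sigma^\circ$ are bounded by $CK^{1/10}$ and $CK^{-3/10}$. By (7) again, $(\tau^\circ,\sigma^\circ/\|\sigma^\circ\|)$ is asymptotically jointly Gaussian.

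The two classifiers are now half-planes whose symmetric difference has Gaussian measure $\lesssim1/\alpha$. The teacher's boundary is within $C(\ln\ln\alpha)^{1/4}$ of the origin. So their angle is $\lesssim1/\alpha$, and the student's boundary is at nearly the same distance. The strip $|\sigma_W|\le1/\beta$ has measure $\lesssim1/\alpha$, which forces $\|\sigma^\circ\|\gtrsim1$. Therefore
$$\|\tau^\circ-\lambda\sigma^\circ\|\lesssim1/\alpha\qquad\text{for some }0<\lambda\lesssim1 . \tag{12}$$

Take an odd $p$ within $1$ of $\delta\ln\alpha$, and let $q\in\{p-1,p,p+1\}$. Since $\theta_i^2\le1/2$ and $|h_k\varphi|\le1$, formula (11) gives
$$|a_p|\gtrsim2^{-p/2}\gtrsim\alpha^{-\delta/2},\qquad |\gamma_{iq}|\lesssim|a_p|,\qquad a_{p\pm1}=0 .$$
Take the $q$-th component of (12) and contract it with each $b_j^{\otimes(q-1)}$. By (10),
$$\frac1K\sum_j\Big|a_qb_j-\lambda\sum_i\gamma_{iq}(u_i\cdot b_j)^{q-1}u_i\Big|\lesssim|a_p|\,\alpha^{-1+\delta/2}. \tag{13}$$
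Because $\sum_j(u_i\cdot b_j)^2\le R^2$, the terms with $|u_i\cdot b_j|\le\vartheta$ contribute $\lesssim|a_p|\vartheta^{p-4}$ in total.

First take $\vartheta=0.8$ and $q=p$. Each $u_i$ exceeds this overlap with at most one $b_j$. By (13), all but $\alpha^{-\kappa}K$ of the $b_j$ have such a partner. There are only $K$ units, so for all but $2\alpha^{-\kappa}K$ indices the partner is unique. Label it $u_j$; this labelling does not depend on $x_V$. Applying (13) again, all but $\alpha^{-\kappa}K$ of the $u_j$ lie within $\alpha^{-\kappa}$ of $\pm b_j$.

Next take $\vartheta=e^{-2/\delta}$, so that $\vartheta^{p-4}\lesssim\alpha^{-2}$. A unit close to its $\pm b_j$ has overlap below $\vartheta$ with every other teacher vector. Each exceptional unit exceeds $\vartheta$ with at most $R^2/\vartheta^2$ teacher vectors, and we discard those indices. Put $\omega=\alpha^{-1+3\delta/4}$. By (13) and Markov's inequality, all but $\alpha^{-\kappa}K$ indices satisfy
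$$\big|a_qb_j-\lambda\gamma_{jq}(u_j\cdot b_j)^{q-1}u_j\big|\le|a_p|\,\omega\qquad(q=p-1,\ p,\ p+1). \tag{14}$$

For these indices,
$$u_j=\pm b_j+O(\omega),\qquad \lambda|\gamma_{jp}|\sim|a_p|,\qquad |\gamma_{j,p\pm1}|\le C\omega|\gamma_{jp}| .$$
The middle relation forces $\theta_j\ge1/2$. The recurrence $th_{p-1}=\sqrt p\,h_p+\sqrt{p-1}\,h_{p-2}$ in (11) then gives $|m_j|\lesssim\omega$.

This holds for every typical $x_V$. By Fubini's theorem, all but $4\alpha^{-\kappa}K$ indices obey the bound with probability at least $1/4$. Since $m_j$ is centred Gaussian, the projection of $w_j$ on $V$ has length $\lesssim\omega$. Now (11) gives $\gamma_{jp}\sim a_p$ for most $j$. So (14) shows that the sign is $+$ and that $\lambda=1+o(1)$. This proves (a).

For (b), note that (12) now gives $\|\sigma^\circ-\tau^\circ\|=o(1)$ for typical $x_V$. In the conditional Gaussian law, $\Xi$ is therefore $o(1)\,T$ plus a variable independent of $T$. The conditional density of $T/S$ is constant on bounded intervals up to a factor $1+o(1)$. Thus each typical $x_V$ contributes asymptotically a product with Lebesgue measure.

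Outside a set of $x_V$ of probability $o_K(1)$, the conditional probability that $T/S$ lies in a given bounded interval is $O(S/\alpha)$. So atypical $x_V$ contribute $o(1)$. Finally, the limiting unconditional density of $T$ is $\alpha^{-1}e^{-\pi T^2/\alpha^2}$, which fixes the normalization. ∎

The remaining misplaced units, and any collective displacement of the others, will be collected in a network $\sigma_{W_0}$ that need not be Gaussian. The following lemma separates it from the linear fluctuations. Its proof adapts the pinning argument of [19].

**Lemma 5.** *Fix $\alpha,k,\epsilon$ and a compact metric space, and let $\Upsilon(x)$ take values in that space. For large $K$ there is a family of random variables, on an enlarged probability space, with the following property. Its size, and upper and lower bounds on its covariance matrix, do not depend on $K$ or $\Upsilon$.*

*For $a=\beta\mathcal LE$ with $\|E\|\le1$, let $a^\parallel$ be the $L^2$ projection of $a$ on the span of the family. Put $a^\perp=a-a^\parallel$ and $\tilde a=a^\parallel+Z(a^\perp)$, with $Z$ an independent isonormal process. Then the laws of $(\Upsilon,a_1,\dots,a_k)$ and $(\Upsilon,\tilde a_1,\dots,\tilde a_k)$ are within $\epsilon$, for all such $a_1,\dots,a_k$.*

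*Proof.* Round $\Upsilon$ to finitely many values. Observe each $a$ with a small independent Gaussian noise added. As long as some $k$-tuple of observations carries more than $\epsilon_2$ of information about $\Upsilon$, given the family chosen so far, add it to the family. By the chain rule, this stops after a bounded number of steps.

Pinsker's inequality then shows that any further tuple can be redrawn from its conditional law given the family, at a cost of $\sqrt{\epsilon_2}$ in total variation. The family and the tuple are asymptotically jointly Gaussian, and because of the added noise this holds in total variation. So the conditional law may be replaced by the Gaussian one, which is the law of the $\tilde a_j$ plus noise. Take the rounding, the noise and $\epsilon_2$ small. ∎

*Proof of Theorem 1.* Call $W$ *bad* if it is plausible and $|\alpha\epsilon_c(W)-c_\ell|>\varepsilon$. By Lemma 3, it suffices to show that whp all bad students have $H\ge n(F_*+c)$, with $c>0$ independent of $\alpha$.

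Apply Lemma 4(a) with $\delta=0.1$, taking $\kappa\le0.2$. Let $I$ be the set of exceptional rows, and let $\Delta$ be $W-B$ with these rows set to zero. At most $\alpha^{-0.2}K$ singular values of $\Delta$ exceed $\alpha^{-0.8}$. Delete them, call the result $E$, and put $W_0=W-E$. Then:

- $\|E\|\le\alpha^{-0.8}$, and $E$ vanishes on the rows in $I$;
- $W_0-B$ has rank at most $2\alpha^{-\kappa}K$, and its rows outside $I$ have length at most $\alpha^{-0.9}$.

For each $I$, choose $\alpha^{-3}$-nets inside these two classes. By Lemma 1(b), there are at most $\exp(Cn\alpha^{-\kappa}\ln\alpha)$ pairs $(I,W_0)$, and $\exp(Cn\ln\alpha)$ choices of $E$. For a given pair, let $\mathcal S$ be the set of net points $E$ for which some bad $W$ is within $2\alpha^{-3}$ of $W_0+E$.

Write $f=\sigma_{W_0}+\mathcal LE$. By Lemma 1(a,d), for $E\in\mathcal S$ and its student $W$,
$$\|\beta(\sigma_{W_0+E}-f)\|_{L^q}+\|\beta(\sigma_W-f)\|_{L^q}\le C_q\alpha^{-0.6}\qquad\text{for every }q . \tag{15}$$
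Fix $\eta>0$. Since $q$ is arbitrary, a binomial tail bound shows that whp, for all net points at once, only $o(n)$ examples have $\beta|\sigma_{W_0+E}-f|>\eta$.

Put $\bar\ell(u)=\min\{\ell(u+\eta),A\}$. Let $\eta\to0$ and $A\to\infty$ sufficiently slowly with $\alpha$, keeping $A\le\ln\alpha$. Together with Lemma 1(c), the last bound shows that whp every bad $W$ satisfies, for its pair $(I,W_0)$,
$$H(W)\ge\mathcal M-o(n),\qquad \mathcal M=\min_{E\in\mathcal S}\sum_\mu\bar\ell\big(\beta y_\mu f(x_\mu)\big).$$

Plausibility and (15) give $\mathbb E\bar\ell(\beta yf)\le CA\alpha^{-1}\ln^2\alpha$ on $\mathcal S$. If example $\mu$ is resampled, the resulting value $\mathcal M_\mu$ exceeds $\mathcal M$ by at most the cost of the new example at the old minimizer. Hence
$$\sum_\mu\mathbb E'(\mathcal M_\mu-\mathcal M)_+^2\le Cn\ln^4\alpha ,$$
where $\mathbb E'$ averages over the new example. A bound $\nu$ on this sum implies $\mathbb P(\mathcal M\le\mathbb E\mathcal M-t)\le e^{-t^2/4\nu}$ [20]. With $t=n/\ln\alpha$, this survives the union bound over all $(I,W_0)$. It therefore remains to prove that, for large $\alpha$ and then large $K$,
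$$\mathbb E\mathcal M\ge n(F_*+c)\qquad\text{for all }(I,W_0)\text{ with }\mathcal S\ne\emptyset. \tag{16}$$

Suppose not. Then $\mathbb E\mathcal M\le n(F_*+o(1))$ along a sequence with $\alpha\to\infty$. For each $\alpha$ we may take $K$ as large as we please, so errors that vanish at fixed $\alpha$ can be neglected.

Apply Lemma 5 with $\Upsilon=(y,T,\beta\sigma_{W_0})\in\{\pm1\}\times[-\infty,\infty]^2$. By Lemma 2 we may replace $a=\beta\mathcal LE$ by $\tilde a$ in $\mathbb E\mathcal M$. Condition on everything except the isonormal processes and use (8). The $a^\perp$ span a space of dimension at most $n$, and
$$\bar\ell(u+\zeta)\ge\bar\ell_\chi(u)-\zeta^2/2\chi .$$
The resulting lower bound depends on $E$ only through $s=\|a^\perp\|$ and the boundedly many coefficients of $a^\parallel$. So the law of large numbers holds uniformly.

We obtain some $E\in\mathcal S$, with $s\le C\alpha^{0.2}$, such that
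$$\alpha\,\mathbb E\,\bar\ell_\chi\big(|T|+y(M+sz)\big)-\frac{s^2}{2\chi}\le F_*+o(1)\qquad\text{for all }\chi\in[\alpha^{-1},\alpha]. \tag{17}$$
Here $M=\beta(\sigma_{W_0}-\tau)+a^\parallel$, and $z$ is a standard Gaussian independent of $(T,M)$.

Let $W$ be the bad student belonging to $E$. By (15) and Lemma 5, the pairs $(T,\Xi)$ and $(T,M+sz)$ can be coupled to agree up to $o(1)$, outside probability $o(1/\alpha)$, after truncation at any prescribed level. So Lemma 4(b) holds for $(T,M+sz)$. By the independence of $z$, the probability measure in its conclusion has the form $\nu_0*\mathcal N(0,\lim s^2/S^2)$.

Suppose first that $s\to\infty$ along a subsequence, and take $S=s$. The limiting measure gives mass at least $0.3$ to the complement of $[-1,1]$. It follows that
$$\alpha\,\mathbb P\big(|T|+y(M+sz)\le-s/2\big)\ge cs .$$
For $\chi=s^{3/2}$ we have $\bar\ell_\chi\ge c$ on this event. The left side of (17) is then at least $cs-\sqrt s/2\to\infty$, a contradiction.

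So we may assume that $s$ converges, and take $S=1$. Fatou's lemma and (17) give, for every $\chi>0$,
$$\int\nu_0(dm)\int\frac{\ell_\chi(T+m+sz)+\ell_\chi(T-m+sz)}2\,d\Lambda-\frac{s^2}{2\chi}\le F_* . \tag{18}$$
By convexity, the inner integral is smallest at $m=0$. So (5) gives $F(s)\le F_*$, that is, $s=s_\ell$.

For the maximizing $\chi$ in (5), equality must then hold both in this convexity step and in Fatou's lemma. Since $\ell_\chi$ is strictly convex, $\nu_0$ is the point mass at $0$. Equality in Fatou's lemma means that the contribution of $|T|>T_0$ to the first term of (17) vanishes as $\alpha\to\infty$ and then $T_0\to\infty$. As $\bar\ell_\chi\ge c$ on $(-\infty,1]$, the same is true of its contribution to $\alpha\epsilon_c(W)$. Hence
$$\alpha\,\epsilon_c(W)\to\Lambda\{T+s_\ell z\le0\}=\sqrt{2/\pi}\;s_\ell=c_\ell .$$
This contradicts the badness of $W$ and proves (16). ∎

For the converse we count information, following the idea behind the universal $1/\alpha$ law for the predictive entropy [21].

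*Proof of Theorem 2.* Condition the prior on an event of probability $1-o_K(1)$ on which (2) holds uniformly. Given $P$ examples, let $m(x)$ be the posterior mean of the label at $x$. With $\mathsf h$ the binary entropy, put
$$e_P=\mathbb E\,\frac{1-|m|}2,\qquad \mathcal H_P=\mathbb E\,\mathsf h\Big(\frac{1-|m|}2\Big).$$
The Bayes error $e_P$ bounds the error of every rule from below, up to $o_K(1)$.

We first compare $\mathcal H_P$ with $e_P$. The difference $\mathcal H_P-\mathcal H_{P+1}$ is the conditional mutual information of the labels at two fresh inputs $x,x'$. These differences sum to at most $\ln2$. By Pinsker's inequality, the posterior covariance of the two labels tends to zero in mean square, on average over $P<\alpha n$.

For two posterior samples with labels $y^1,y^2$, the posterior variance of $\mathbb E_xy^1y^2$ is at most $2\mathbb E_{x,x'}|\operatorname{Cov}(y(x),y(x'))|$. So this overlap concentrates. The outputs of any fixed number of posterior samples are asymptotically jointly Gaussian. Their correlations therefore concentrate at a common value $\rho\ge0$, which may depend on the data.

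Computing moments shows that $m(x)$ is asymptotically distributed as $2\Phi(U)-1$, where $U$ is centred Gaussian with variance $\rho/(1-\rho)$. Put $p(u)=\Phi(-|u|)$. The ratio $\mathsf h(p)/p$ increases with $|u|$, while the density of $U$ decreases. Chebyshev's association inequality for the measure $p(u)\,du$ gives
$$\frac{\mathbb E\,\mathsf h(p(U))}{\mathbb E\,p(U)}\le\frac{\int\mathsf h(p(u))\,du}{\int p(u)\,du}=\frac{2J}{2\varphi(0)}=\frac1{c_*}.$$
For $\rho=0$ or $1$, the inequality $c_*\mathbb E\,\mathsf h(p)\le\mathbb E\,p$ follows by continuity. Thus the information $\mathcal I$ that the data carry about $B$ satisfies
$$\mathcal I=\sum_{P<\lfloor\alpha n\rfloor}\mathcal H_P\le\frac1{c_*}\sum_{P<\lfloor\alpha n\rfloor}e_P+o_K(n). \tag{19}$$

Now suppose that some rule has $\limsup_K\mathbb E\epsilon_c\le c_1/\alpha$ for all large $\alpha$. Then (19) gives
$$\mathcal I\le n\,(c_1/c_*+o(1))\ln\alpha .$$

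Let $B'$ be a posterior sample. Its labels disagree with those of $B$ with mean probability at most $2e_P$. So with probability $1-o(1)$, Lemma 4(a) applies with teacher $B'$ and student $B$. All but $\alpha^{-\kappa}K$ rows of $B$ then lie within $\alpha^{-1+\delta}$ of a row of $B'$.

A spherical cap of radius $r$ has measure at most $r^{N-1}$. For independent $B$ and $B'$, the same event therefore has probability at most
$$2^{K+1}\big(K\alpha^{-(1-\delta)(N-1)}\big)^{(1-\alpha^{-\kappa})K}.$$
The data processing inequality gives $\mathcal I\ge n(1-\delta-o(1))\ln\alpha$. Since $\delta$ is arbitrary, $c_1\ge c_*$. ∎

The question raised in [1] thus has a sharp answer. With a gain $\beta$ proportional to $\alpha$, every admissible cost, including the logistic one, yields the $1/\alpha$ law. The prefactor is the same for narrow networks, $1\ll K\ll N$, as for $K\propto N$. A suitable cost reduces it to within any margin of the best constant available to any learner. That constant is the one of the perceptron, with $N$ replaced by the total number of weights.

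Three limits of these results should be noted. They give the leading order in $\alpha$ after the limit $K\to\infty$, and not the curve at finite $\alpha$. Theorem 2 excludes a better constant for all large $\alpha$, but not along a sparse sequence of values. Finally, Theorem 1 concerns near-minimizers of the energy. The metastable unspecialized state predicted in [1] suggests that gradient descent from a random start may not find them, and we make no claim about training time.
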